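# On the Maximum Principle for Continuous Linear Programming Problems without a Slater Point

Claude

*Autonomous unpublished manuscript*

Tröltzsch's extension of the Grinold maximum principle requires a boundedness condition and a uniformly strictly feasible point. In this paper the first condition is removed and the second is weakened. Volterra constraints with analytic, time-dependent and possibly weakly singular coefficients may be identically active at the reference point, provided that the time interval avoids finitely many turning points determined by these coefficients. The principle then holds for an equivalent system of constraints, with multipliers that are measures, finite away from the initial time. A single turning point can destroy it. For Tröltzsch's one-dimensional parabolic boundary control problem with an unreachable target, we prove that the optimal control is unique and has finitely many arcs on every interval $[0,T-\varepsilon]$.

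## 1. Introduction

We study necessary optimality conditions for the continuous linear program

$$\int_0^T a(t)^\top x(t)\,dt=\sup!$$

subject to

$$B(t)x(t)\le c(t)+\int_0^T K(t,s)x(s)\,ds\quad\text{a.e. on }[0,T],\tag{1.1}$$

where $x\in L_p(0,T;\mathbb R^N)$. Sign conditions $x(t)\ge0$, if present, are counted among the rows of (1.1).

The maximum principle of Grinold [8] says that an optimal $x^0(t)$ solves, for almost every $t$, a finite linear program with objective vector $a(t)+\int K(s,t)^\top v^0(s)\,ds$. Here $v^0$ is an optimal solution of the dual problem, which need not exist. Tröltzsch [18: Theorem 2.2 and Corollary 1] replaced $v^0(s)\,ds$ by a measure $dy(s)$. He assumed:

- **(A1)** Non-negative solutions of $B(t)x(t)\le z(t)$ are bounded whenever $z$ is bounded.
- **(A2)** Some bounded $\bar x\ge 0$ satisfies the integral inequalities with a uniform margin.

Condition (A2) fails if the constraints contain an equation, explicitly or implicitly, or if a pure state constraint is active at $t=0$. Consider, for instance, a problem containing the rows

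$$x_2(t)\ge0,\qquad x_1(t)\ge b(t)x_2(t),\qquad \int_0^t x_1\,ds\le b(t)\int_0^t x_2\,ds.\tag{1.2}$$

Here (A2) never holds, and the sign of the *derivative* of $b$ decides which rows are implicit equations.

The duality theorems of Tyndall [19], Levinson [10], Grinold [8] and Wu [20] avoid (A2) by sign conditions or algebraic conditions linking $B$, $K$ and $c$. The closest results known to us are those of Pullan [15] for separated programs and of Shindin and Weiss [17] for programs in measures with affine data. They need no Slater point, but concern constant matrices. Multipliers that are functions were obtained under structural conditions by Bergounioux and Tröltzsch [3] and by Rösch and Tröltzsch [16].

For ordinary differential equations with a nonregular mixed constraint, Dmitruk and Osmolovskii [7] proved a principle in which the multiplier of the objective may vanish. Becerril and Cortez [2] give additional conditions that exclude this for a single constraint. Asymptotic conditions, involving sequences of multipliers, are studied in [13].

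Our Theorem 2.2 contains that of Tröltzsch and does not use (A1). A uniform margin is required only for rows without special structure. In Volterra rows the margin may vanish like a power of $t$ at $t=0$. In analytic Volterra rows it may vanish identically, if these rows have no *turning point* in $[0,T]$. There are only finitely many turning points, and none for time-invariant coefficients. No sign conditions are imposed.

In return, implicit equations must be rewritten, and the multiplier may have infinite mass near $t=0$. Examples show that neither change can be avoided and that turning points cannot be admitted in general.

In Section 4 we improve Theorem 4.1 of [18], which assumes a piecewise continuous optimal control. If the target is unreachable, we prove this property on every $[0,T-\varepsilon]$, together with uniqueness.

Several ideas are borrowed. The separation of integrals and free terms is that of [18]. Isolating implicit equations is the idea of facial reduction [5]. Linear programming over a field of functions goes back to Jeroslow [9], and pivoting in time-invariant continuous programs was studied by Perold [14]. We pivot in a non-commutative ring of Volterra operators and use a standard inductive proof of Minty's painting lemma [12]. Section 4 adapts Sturm's method of counting zeros (Matano [11], Angenent [1]) to a boundary coefficient that is only measurable.

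## 2. The maximum principle

The standing assumptions are those of [18]. We have $1\le p<\infty$, $1/p+1/q=1$ and $a\in L_q$, and $B$, $c$ are bounded and measurable. The measurable kernel $K$ defines a continuous operator $K:L_p\to C$, whose adjoint is $y\mapsto\int K(s,\cdot)^\top dy(s)$.

We put $A:=K-B$ and call $r(x):=c+Ax$ the *slack*. By $A_i$ we denote a row of $A$, and by $A_Z$ the matrix of the rows $i\in Z$. A row is *Volterra* if $K_i(t,s)=0$ for $s>t$. The letter $C$ also denotes various constants.

Fix an integer $m\ge1$. For $j\ge1$ let $J^j$ be the Volterra operator with kernel $(t-s)^{j/m-1}/\Gamma(j/m)$, so that $I:=J^m$ is integration. Let $\mathcal V$ be the set of operators

$$(fh)(t)=b_0(t)h(t)+\int_0^t(t-s)^{1/m-1}\kappa\big(t,(t-s)^{1/m}\big)h(s)\,ds,\tag{2.1}$$

where $b_0$ is real-analytic near $[0,T]$ and $\kappa$ is real-analytic near
$$D:=\{(t,\sigma):0\le t\le T,\ 0\le\sigma\le t^{1/m}\}.$$
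A row of $A$ is *analytic* if its entries belong to $\mathcal V$. For $m=1$ this means a Volterra row with analytic coefficients.

Expansion of $\kappa$ in powers of $\sigma$ assigns to $f$ a formal series $\sum_{j\ge0}b_j(t)J^j$, its *symbol*. By analyticity, the symbol determines $f$. Let $\mathcal F$ be the set of formal series $\sum_{j\ge n}b_jJ^j$, $n\in\mathbb Z$, with real coefficients meromorphic near $[0,T]$. They are multiplied by the usual rule for formal pseudo-differential operators,

$$J^jb=\sum_{l\ge0}\binom{-j/m}{l}b^{(l)}J^{j+ml}.\tag{2.2}$$

If $b_n\not\equiv0$, then $n$ is the *order* and $b_n$ the *leading coefficient*. Zero has order $+\infty$. In a product, orders add and leading coefficients multiply. The geometric series shows that $\mathcal F$ is a skew field.

Let $A_Z$ consist of analytic rows, and consider the relation $r=A_Zh$. We identify the variables $h_j$ and $r_i$ with the unit rows and the rows $A_i$ in the left vector space $\mathcal F^N$. Whenever $N$ of these variables form a basis, the coefficients expressing the others form a *tableau*.

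**Definition:** A *turning point* of $A_Z$ is a zero or pole in $[0,T]$ of the leading coefficient of a non-zero entry of a tableau.

There are finitely many tableaux, hence finitely many turning points. Symbols do not depend on the initial time, so restriction to a subinterval creates no new ones. If the rows have constant $B_i$ and kernels depending only on $t-s$, then all coefficients are constant and there is no turning point.

We replace (A1), (A2) by the following assumption.

**(A)** There are a feasible $\bar x\in L_\infty$, a number $\delta>0$ and an integer $n_0\ge0$ such that the rows can be divided into three types:

- (a) arbitrary rows with $r_i(\bar x)\ge\delta$ a.e.;
- (b) Volterra rows with $r_i(\bar x)(t)\ge\delta t^{n_0}$ a.e.;
- (c) analytic rows, indexed by $Z$, with $r_i(\bar x)=0$ a.e., where $A_Z$ has no turning point.

For example, if $c$ is constant and non-negative, we may take $\bar x=0$. Then (A) holds as soon as the rows with $c_i=0$ are analytic without turning points.

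The rows of type (c) are handled by the next statement, which is proved in Section 3.

**Theorem 2.1:** *Let $A_Z$ be a matrix over $\mathcal V$ without turning points. Then there are a set $E\subseteq Z$, a splitting $h=(h',h'')$ of the $N$ components, and a matrix $Q$ over $\mathcal V$ with the following properties.*

*(i) For $h\in L_1(0,T;\mathbb R^N)$, the inequality $A_Zh\ge0$ implies $A_Eh=0$. Moreover, $A_Eh=0$ is equivalent to $h'=Qh''$.*

*(ii) For every $n_0$ there are a continuous $\hat h$, an integer $n\ge n_0$ and $\delta_1>0$ such that*
$$|\hat h(t)|\le Ct^{n_0},\qquad A_E\hat h=0,\qquad (A_i\hat h)(t)\ge\delta_1t^n\quad(i\in Z\setminus E).$$

By (i), the feasible set is unchanged if we replace the rows in $E$ by the equations
$$(x-\bar x)'-Q(x-\bar x)''=0.$$
We regard their left-hand sides as slacks and write this *reduced system* as

$$\tilde B(t)x(t)\preceq\tilde c(t)+(\tilde Kx)(t).\tag{2.3}$$

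Here $\preceq$ means $\le$ in the old rows and $=$ in the new ones. The slack is $\tilde r(x)=\tilde c+\tilde Kx-\tilde Bx$. If $E=\emptyset$, then (2.3) is (1.1).

**Theorem 2.2:** *Suppose that (A) holds and that (1.1) has an optimal solution. Then there are an integer $n$ and Radon measures $y_i$, one for each row of (2.3), with the following properties.*

*(i) In rows of type (a), $y_i$ is a finite measure on $[0,T]$. In the other rows it is a measure on $(0,T]$ with $\int t^n\,d|y_i|<\infty$. In all inequality rows, $y_i\ge0$.*

*(ii) Put*
$$\varphi(t):=a(t)+\int\tilde K(s,t)^\top dy(s).\tag{2.4}$$
*For every optimal $x^0$, with $z^0:=\tilde Kx^0$, we have*
$$\int_0^T\varphi^\top(x-x^0)\,dt-\int(z-z^0)^\top dy\le0\tag{2.5}$$
*for all pairs $(x,z)$ with $\tilde Bx\preceq\tilde c+z$ a.e. such that $x-x^0$ is bounded, $z-z^0$ is continuous, and both vanish near $t=0$.*

*If all rows are of type (a), then (2.5) holds for all $x\in L_p$ and continuous $z$ with $Bx\le c+z$.*

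Under (A2), adding a small positive constant to each component of $\bar x$ makes all rows, including the sign conditions, of type (a). The last assertion therefore gives Theorem 2.2 of [18] without (A1).

**Proof:** For bounded $h$, every row satisfies $|A_ih|\le C\|h\|_\infty$. A Volterra row satisfies

$$|(A_ih)(t)|\le C\operatorname*{ess\,sup}_{[0,t]}|h|\quad\text{a.e.}\tag{2.6}$$

Take $\hat h$ and $n$ from Theorem 2.1. Put $\omega_i:=1$ in rows of type (a), and $\omega_i(t):=t^n$ in the other rows of (2.3). For small $\varepsilon>0$, the function $\hat x:=\bar x+\varepsilon\hat h$ satisfies the new equations. By (2.6), it also satisfies $\tilde r_i(\hat x)\ge\delta_2\omega_i$ in the old rows, with some $\delta_2>0$.

Let $W$ be the space of continuous vector functions $\zeta$ with
$$\|\zeta\|:=\max_i\sup_{t>0}|\zeta_i(t)|/\omega_i(t)<\infty.$$
On $W$ define the concave function
$$V(\zeta):=\sup\Big\{\int_0^Ta^\top x\,dt:\ x\in L_p,\ 0\preceq\tilde r(x)+\zeta\Big\}.$$

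Given $\zeta$, let $h''=0$ and let $-h'$ consist of the components of $\zeta$ in the new rows. Then $\hat x+h$ satisfies the perturbed equations, and $|A_ih|\le C\|\zeta\|\omega_i$ in the old rows. Hence $\hat x+h$ is admissible for $V(\zeta)$ if $\|\zeta\|$ is small, and $V$ is bounded below on a ball about $0$.

Since $V(0)$ is finite, concavity shows that $V$ is bounded above on this ball and nowhere equal to $+\infty$. A concave function bounded near a point has a continuous supergradient there. Thus there is $\ell\in W^*$ with

$$V(\zeta)\le V(0)+\ell(\zeta)\qquad(\zeta\in W).\tag{2.7}$$

Let $W_0$ consist of those $\zeta$ whose components outside type (a) vanish near $0$. By the Riesz theorem, $\ell(\zeta)=\int\zeta^\top dy$ on $W_0$, with $\int\omega_i\,d|y_i|\le\|\ell\|$. Since $V$ is non-decreasing in the old components, these $y_i$ are non-negative. This proves (i).

All rows outside type (a) are Volterra. For $t\ge\tau>0$, their contribution to (2.4) therefore involves only the finite measures $y_i|_{[\tau,T]}$. Consequently $\varphi$ is integrable on $[\tau,T]$, and
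$$\int(\tilde Kh)^\top dy=\int_0^T(\varphi-a)^\top h\,dt$$
for bounded $h$ vanishing near $0$. In the old rows this is the standing assumption on $K$, and in the new rows it is Fubini's theorem.

Now let $(x,z)$ be as in (ii). Then
$$\zeta:=z-\tilde Kx=(z-z^0)-\tilde K(x-x^0)$$
belongs to $W_0$, and $x$ is admissible for $V(\zeta)$. Inserting this $\zeta$ in (2.7) gives (2.5). If all rows are of type (a), then $W_0=W=C$, and the same calculation applies to every $x\in L_p$ and continuous $z$. ∎

**Corollary 1** (maximum principle): *Under the assumptions of Theorem 2.2, for almost every $t$ the vector $x^0(t)$ solves*
$$\varphi(t)^\top\xi=\max!\qquad\text{subject to}\qquad\tilde B(t)\xi\preceq\tilde c(t)+z^0(t),\quad\xi\in\mathbb R^N.$$

**Proof:** Otherwise the measurable selection theorem gives strictly better admissible vectors $\xi(t)$ on a set of positive measure. On a subset of positive measure, $\xi-x^0$ is bounded and $t$ is bounded away from $0$. Take $x=\xi$ there, $x=x^0$ elsewhere, and $z=z^0$. This contradicts (2.5). ∎

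**Corollary 2** (complementary slackness): *Under the same assumptions, if $\tilde r_i(x^0)\ge\varepsilon>0$ a.e. on an open subinterval of $(0,T)$, then $y_i$ vanishes there.*

**Proof:** In (2.5) take $x=x^0$ and lower $z_i^0$ by a continuous $\zeta$ with $0\le\zeta\le\varepsilon$ and compact support in the interval. This gives $\int\zeta\,dy_i\le0$. ∎

We illustrate the theorem by three examples, all with $m=1$.

**Example 1.** The slacks in (1.2) satisfy $r_3=Hr_1-Ir_2$, where $H:=bI-Ib$ has kernel $b(t)-b(s)$. For non-constant analytic $b$, the operator $H$ has order $2$ and leading coefficient $b'$. The non-zero tableau entries are, up to sign, products of $b$, $I$, $H$ and their inverses. Hence there is no turning point if $bb'$ has no zero.

If $b'>0$, then $E=\emptyset$. If $b'<0$, all three rows are implicit equations. For constant $b$ we have $E=\{2,3\}$. Thus $E$ cannot be found by freezing the coefficients.

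**Example 2.** Maximize $\int_0^2x\,dt$ subject to
$$0\le x\le1,\qquad\int_0^t(s-1)x(s)\,ds\ge0.$$
With $\bar x=0$, assumption (A) holds except for the single turning point $t=1$. The constraints force $x=0$ on $[0,1]$, and the optimal solution equals $1$ on $(1,2]$.

Since $N=1$, the only possible new equation is $x=0$, which is not valid. Let $y$ be the multiplier of the integral row. Whenever $y$ is finite on $[\frac12,2]$, the function $\varphi(t)=1+(t-1)\,y([t,2])$ is positive for $t<1$ close to $1$. Hence Corollary 1 fails.

**Example 3.** Let
$$|x|\le1,\qquad\int_0^t(t-s)x(s)\,ds\le0,\qquad a(t)=\int_t^T(s-t)s^{-3/2}\,ds.$$
Then (A) holds, and $x^0=0$ is optimal by Fubini's theorem. Corollary 1 forces $\varphi=0$, hence $dy=t^{-3/2}dt$ on $(0,T)$. No finite multiplier exists.

Now add the opposite integral inequality, and let $a$ be continuous and nowhere differentiable. Again (A) holds and $x^0=0$. For the unreduced system, $\varphi=0$ is impossible even with locally finite measures. Thus the passage to (2.3) is necessary.

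## 3. The analytic constraints

We first justify calculating with symbols.

**Lemma 3.1:** *The set $\mathcal V$ is a ring, and the symbol embeds it in $\mathcal F$. For $f\in\mathcal V$:*

*(i) if $b_0$ has no zero in $[0,T]$, then $f$ is invertible in $\mathcal V$;*

*(ii) if $b_0=0$, then $f\in J\mathcal V\cap\mathcal VJ$.*

**Proof:** Composition with multiplication operators clearly preserves the form (2.1). The product of the integral operators given by $\kappa_1,\kappa_2$ is given by

$$\kappa(t,\sigma)=\sigma\int_0^1(\theta(1-\theta))^{1/m-1}\kappa_1(t,\theta^{1/m}\sigma)\,\kappa_2\big(t-\theta\sigma^m,(1-\theta)^{1/m}\sigma\big)\,d\theta.\tag{3.1}$$

Let $U_\varepsilon$ be the set of $(t,\sigma)\in\mathbb C^2$ for which the triple $(t,t-\sigma^m,\sigma)$ differs in each coordinate by less than $\varepsilon$ from the triple of some point of $D$. Both substitutions in (3.1) map $U_\varepsilon$ into itself. Indeed, they form convex combinations of the first two coordinates and contract the third. Hence $\kappa$ is analytic near $D$.

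By (3.1), factors of orders at least $j_1$ and $j_2$ have a product of order at least $j_1+j_2$. It therefore suffices to check multiplicativity of the symbol on monomials. There it follows from $J^jJ^l=J^{j+l}$ and from Taylor expansion of $b(s)$ about $t$, which gives (2.2).

For (i) we may assume $b_0=1$. If $|\kappa|\le C$ on $U_\varepsilon$, then by (3.1) the function belonging to the $j$-th power of the integral operator is bounded there by
$$(C\,\Gamma(1/m))^j|\sigma|^{j-1}/\Gamma(j/m).$$
The Neumann series thus converges uniformly on $U_\varepsilon$.

In (ii), the operator $fJ^{m-1}$ has order at least $m$. Its kernel is therefore $k(t,s)=\kappa_1(t,(t-s)^{1/m})$ with analytic $\kappa_1$. Integration by parts gives $fJ^{m-1}=f_1I$, where $f_1\in\mathcal V$ has free coefficient $k(t,t)$ and kernel $-\partial_sk$. Hence $f=f_1J$. Similarly, differentiation with respect to $t$ gives $J^{m-1}f=If_2$ with $f_2\in\mathcal V$, so $f=Jf_2$. ∎

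By (ii), $J\mathcal V=\mathcal VJ$. Therefore $\mathcal W:=\bigcup_{j\ge0}J^{-j}\mathcal V$ is a subring of $\mathcal F$, and its elements of order $j$ lie in $J^j\mathcal V$. In particular, those of non-negative order lie in $\mathcal V$. By (i), an element of $\mathcal W$ whose leading coefficient has no zero is invertible in $\mathcal W$.

From now on $A_Z$ has no turning point. Every tableau is obtained from $A_Z$ by exchange steps. Each step uses only ring operations and the inverse of a non-zero entry of the preceding tableau. By induction, *all tableau entries lie in $\mathcal W$*.

Call $f\in\mathcal W$ *positive* (*negative*) if its leading coefficient is positive (negative) throughout $[0,T]$. Write $f\ge0$ if $f$ is positive or zero. Sums and products of positive elements are positive, and every non-zero tableau entry is positive or negative.

We consider columns $r=A_Zg$ with $g\in\mathcal W^N$, and rows $\eta$ over $\mathcal W$ with $\eta A_Z=0$. Such a column or row is called *signed* if each component is positive, negative or zero. Always $\eta r=0$.

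**Lemma 3.2:** *Let $Z=P\cup O\cup F$ be a partition and let $i\in P$. Then there is a signed column $r$ with $r_i$ positive, $r_P\ge0$ and $r_O=0$, or a signed row $\eta$ with $\eta_i$ positive, $\eta_P\ge0$ and $\eta_F=0$.*

**Proof:** We use induction on $|P|$. Let $P=\{i\}$, and choose a maximal independent subset $O_0$ of the rows in $O$. If $A_i$ lies in its span, extend $O_0$ to a basis. The tableau row of $r_i$ then yields $\eta$ with $\eta_i=1$, supported in $O_0\cup\{i\}$.

Otherwise extend $O_0\cup\{i\}$ to a basis. Give $r_i$ the value $1$ and the other variables of this basis the value $0$. The remaining variables take tableau entries as values, and $r_O=0$. This gives the required column.

Now let $j\in P\setminus\{i\}$. If moving $j$ to $O$ yields a column, or moving $j$ to $F$ yields a row, we are done. Otherwise we have a signed row $\eta$ and a signed column $r$ satisfying all requirements except possibly at $j$. Since
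$$0=\eta r=\sum_{l\in P\setminus\{j\}}\eta_lr_l+\eta_jr_j$$
and the sum is positive, $\eta_jr_j$ is negative. So one of $\eta_j,r_j$ is positive, and the corresponding vector has the required properties. ∎

**Proof of Theorem 2.1:** Apply Lemma 3.2 with $P=Z$, and let $E$ be the set of $i$ for which a row $\eta$ exists. The columns belonging to $i\notin E$ vanish on $E$, because $\eta r=0$. Summing them, we obtain $g\in\mathcal W^N$ such that $A_Eg=0$ and $A_ig$ is positive for every $i\in Z\setminus E$.

A positive element of order $j>m$ is an integral operator with a continuous kernel $k$ on $0\le s\le t\le T$. By compactness there are $\varepsilon,\gamma>0$ with

$$k(t,s)\ge\gamma(t-s)^{j/m-1}\qquad\text{for }0\le t-s\le\varepsilon.\tag{3.2}$$

We use the same $\varepsilon$ for the finitely many elements occurring below.

a) *The implicit equations.* Let $A_Zh\ge0$ and $i\in E$. Multiply the corresponding row $\eta$ on the left by a high power of $I$. Its non-zero components $\eta_l$, $l\in S$, then have kernels $k_l$ satisfying (3.2), and
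$$\sum_{l\in S}\int_0^tk_l(t,s)(A_lh)(s)\,ds=0\qquad(0\le t\le T).$$
Suppose that all $A_lh$, $l\in S$, vanish a.e. on $[0,\tau]$. Taking $t=\min(\tau+\varepsilon,T)$ and using (3.2), we see that they vanish a.e. on $[0,t]$. Starting from $\tau=0$, we obtain $A_ih=0$ after finitely many steps.

b) *The matrix $Q$.* Starting from $r=A_Zh$, treat the rows $i\in E$ in turn. Skip a row if its coefficients at all $h$-variables still on the right-hand side vanish. Otherwise exchange $r_i$ with such an $h$-variable whose coefficient has least order.

The exchanged variable is then expressed with coefficients of non-negative order at the remaining $h$-variables. Substitution preserves this property for the variables exchanged earlier, and leaves skipped rows unchanged.

Let $h'$ consist of the exchanged variables. At the end we have $h'=Qh''+Rr_E$, with $Q$ over $\mathcal V$ and $R$ over $\mathcal W$, and the skipped slacks are combinations of the exchanged ones. With $G:=(\mathrm{Id},-Q)$, this gives $G=RA_E$. Setting the exchanged slacks equal to zero shows that $h'=Qh''$ implies $r_E=0$ over $\mathcal F$. Hence $A_E=A_E'G$, where $A_E'$ consists of the columns belonging to $h'$.

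For large $\nu$, the identities $I^\nu G=(I^\nu R)A_E$ and $A_E=A_E'G$ involve only operators in $\mathcal V$, so they hold on $L_1$. Since $I^\nu$ is injective, $Gh=0$ is equivalent to $A_Eh=0$. This proves (i).

c) *The function $\hat h$.* Choose $\nu$ so large that all entries of $gI^\nu$ have order at least $m(n_0+2)$. Let $\hat h$ be the image of $e^{\lambda t}$ under $gI^\nu$, where $\lambda>0$. Then $\hat h$ is continuous, $|\hat h(t)|\le Ct^{n_0}$ and $A_E\hat h=0$.

For $i\in Z\setminus E$, the kernel of $A_igI^\nu$ satisfies (3.2) with some $j$. For $t\le\varepsilon$ this gives $(A_i\hat h)(t)\ge\gamma(m/j)t^{j/m}$. For $t\ge\varepsilon$ it gives
$$e^{-\lambda t}(A_i\hat h)(t)\ge\gamma e^{-\lambda\varepsilon/2}\int_0^{\varepsilon/2}s^{j/m-1}ds-Ce^{-\lambda\varepsilon},$$
with $C$ independent of $\lambda$. The right-hand side is positive for large $\lambda$, which proves (ii). ∎

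## 4. Application to a parabolic boundary control problem

We return to the problem of [18: Section 4]. Given $\alpha,c>0$ and $w_d\in L_2(0,1)$, it reads

$$\int_0^1(w(T,x)-w_d(x))^2dx=\min!\tag{4.1}$$

subject to

$$w_t=w_{xx},\quad w(0,x)=0,\quad w_x(t,0)=0,\quad w_x(t,1)=\alpha[u(t)-w(t,1)],\tag{4.2}$$

$$|u(t)-w(t,1)|\le c,\qquad0\le u(t)\le1.\tag{4.3}$$

The state is $w(t,x)=\alpha\int_0^tG(x,1;t-s)u(s)\,ds$, where now
$$G(x,\xi;t)=\sum_{n\ge1}N_n^{-1}\cos(c_nx)\cos(c_n\xi)e^{-c_n^2t}.$$
Here $c_n\in((n-1)\pi,(n-\frac12)\pi)$ solves $c_n\tan c_n=\alpha$, and $N_n=\int_0^1\cos^2(c_nx)\,dx\ge\frac12$.

We use the standard facts that $0\le G\le Ct^{-1/2}$, and that $0\le u\le u_*$ with a constant $u_*$ implies $0\le w\le u_*$. An optimal control $u^0$, with state $w^0$, exists by weak compactness.

Without the first constraint in (4.3), the switching function is analytic on $[0,T)$, so switching points can accumulate only at $T$ (see [6]). With this constraint, the switching function contains the unknown multiplier. Bang-bang properties under mixed constraints were also studied in [4]. Theorem 4.1 of [18] shows that, if the optimal value is positive and $u^0$ is piecewise continuous, there is no interval on which all constraints are inactive.

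**Theorem 4.1:** *Suppose that the optimal value of (4.1)–(4.3) is positive. Then the optimal control is unique. There are points $0=t_0<t_1<\dots$, finitely many and ending at $T$ or converging to $T$, such that on each $(t_j,t_{j+1})$ one of the equations*
$$u^0=0,\qquad u^0=1,\qquad u^0=w^0(\cdot,1)-c,\qquad u^0=w^0(\cdot,1)+c$$
*holds a.e. In particular, $u^0$ is piecewise continuous on every $[0,T-\varepsilon]$. If $w_d$ is continuous at $1$ and $w_d(1)\ne w^0(T,1)$, then finitely many points suffice.*

We need a lemma on boundary zeros. Let $d$ be continuous on $\Delta\times(0,1]$, where $\Delta$ is an open interval. We say that $d$ has the locally bounded *flux* $g$ if its even extension about $x=1$ satisfies $d_t-d_{xx}=2g(t)\delta_{x=1}$ in the sense of distributions. This is the weak form of $d_t=d_{xx}$, $d_x(t,1)=g(t)$.

**Lemma 4.2:** *Let $(\sigma,\tau]\subset\Delta$. Suppose that $|g(t)|\le L|d(t,1)|$ a.e. on $(\sigma,\tau)$, and that $d(t,\cdot)\not\equiv0$ for every $t\in(\sigma,\tau]$. Then the zeros of $d(\cdot,1)$ in $(\sigma,\tau]$ can accumulate only at $\sigma$.*

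**Proof:** Write $g=\beta\,d(\cdot,1)$ with $|\beta|\le L$. Fix $t^*\in(\sigma,\tau]$ and $x_0\in(0,1)$ with $d(t^*,x_0)\ne0$. Choose a neighbourhood $[s_0,s_2]$ of $t^*$, relative to $(\sigma,\tau]$, on which $d(\cdot,x_0)\ne0$ and for which $2L\sqrt{(s_2-s_0)/\pi}\le\frac14$.

The potential
$$(Sg)(t,x):=\int_{s_0}^t\frac{e^{-(1-x)^2/(4(t-s))}}{\sqrt{\pi(t-s)}}\,g(s)\,ds$$
has flux $g$. Thus $d-Sg$ is smooth and even across $x=1$ for $t>s_0$. For $x<1$ the kernel of $\partial_xS$ is positive and has mass at most $1$, and it concentrates at $s=t$ as $x\uparrow1$. Hence

$$\limsup_{x\uparrow1}|d_x(t,x)|\le L|d(t,1)|\qquad(s_0<t\le s_2).\tag{4.4}$$

The function $d(\cdot,1)$ vanishes on no subinterval of $[s_0,s_2]$. Otherwise $g=0$ there, and the even extension solves the heat equation with $d=d_x=0$ at $x=1$. All its $x$-derivatives would vanish at $x=1$, and analyticity in $x$ would contradict $d(\cdot,x_0)\ne0$.

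We can therefore choose $s_1\in(s_0,t^*)$ with $d(s_1,1)\ne0$. By analyticity, $d(s_1,\cdot)$ has a finite number $\nu$ of zeros in $[x_0,1]$, counted with multiplicity. The contraction principle gives a continuous solution of
$$f=1+S\big(\chi_{(s_1,s_2)}\,\beta f(\cdot,1)\big),$$
and it satisfies $f(s_1,\cdot)=1$ and $f(\cdot,1)\ge\frac23$.

Put $d_\varepsilon:=d-\varepsilon f$ on the rectangle $R:=[s_1,s_2]\times[x_0,1]$. Its flux is $\beta\,d_\varepsilon(\cdot,1)$, so it satisfies (4.4) for $t>s_1$. For small $|\varepsilon|$ it has no zero on the edge $x=x_0$. By Rolle's theorem, it has at most $\nu$ zeros on the edge $t=s_1$.

*Every component $U$ of $\{d_\varepsilon\ne0\}$ in $R$ meets the edge $t=s_1$.* Suppose not. Then $U$ does not meet the edge $x=x_0$ either. Assume, say, that $d_\varepsilon>0$ on $U$, and put
$$\Phi:=\exp\big((L+1)x+((L+1)^2+1)t\big).$$
The quotient $d_\varepsilon/\Phi$ attains its maximum $\mu>0$ over $\overline U$ at a point of $U$. There $d_\varepsilon-\mu\Phi$ has a local maximum relative to $R$, equal to $0$.

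If $x<1$ at this point, we contradict $(\partial_t-\partial_{xx})(d_\varepsilon-\mu\Phi)=-\mu\Phi<0$. If $x=1$, then (4.4) makes $d_\varepsilon-\mu\Phi$ strictly decreasing in $x$ near $1$ at that time, again a contradiction.

*The function $d_\varepsilon(\cdot,1)$ changes sign at most $\nu$ times on $(s_1,s_2]$.* Take points of alternating sign on the edge $x=1$, and join each to the edge $t=s_1$ by a path in its component. Consecutive paths are disjoint, so their endpoints cannot interlace on $\partial R$. The endpoints on $t=s_1$ are therefore monotonically ordered and have alternating signs, which gives the bound.

Suppose finally that $d(\cdot,1)$ has $2\nu+2$ zeros in $(s_1,s_2]$. Between each two consecutive ones choose a point where it is not zero. At $\nu+1$ of these points it has the same sign. For small $\varepsilon$ of that sign, $d_\varepsilon(\cdot,1)$ keeps its sign at these points and has the opposite sign at the chosen zeros. This gives more than $\nu$ sign changes. Hence $t^*$ is not an accumulation point of zeros. ∎

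**Proof of Theorem 4.1:** a) *The multiplier.* By strict convexity, $\psi_0:=\alpha(w_d-w^0(T,\cdot))$ is the same for all optimal controls, and $\psi_0\ne0$. Each optimal control maximizes $\int_0^Tau\,dt$ subject to (4.3), where
$$a(t):=\int_0^1G(1,\xi;T-t)\psi_0(\xi)\,d\xi,\qquad|a(t)|\le C(T-t)^{-1/2}.$$
With $k(t):=\alpha G(1,1;t)$ and $p>2$, this is a problem (1.1). For $\bar u\equiv\frac12\min(1,c)$ all its rows are of type (a).

Let $y_1,y_2$ be the multipliers from Theorem 2.2 for the rows $\pm u\le c\pm w(\cdot,1)$. Let $\zeta$ be continuous with $|\zeta|\le c$. Since $0\le w^0\le1$, the interval
$$[0,1]\cap[w^0(t,1)+\zeta(t)-c,\ w^0(t,1)+\zeta(t)+c]$$
is non-empty. The projection $u(t)$ of $u^0(t)$ onto it satisfies $|u-u^0|\le|\zeta|$. Applying (2.5) for $\zeta$ and $-\zeta$, we find
$$\Big|\int\zeta\,d(y_1-y_2)\Big|\le\int_0^T|\varphi||\zeta|\,dt.$$
Thus $y_1-y_2$ has a density $v$, and

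$$\varphi(t)=a(t)+\int_t^Tk(s-t)v(s)\,ds,\qquad|v|\le|\varphi|.\tag{4.5}$$

Since $k*k$ is bounded, iterating (4.5) gives $|\varphi(t)|\le C(T-t)^{-1/2}$. Hence the right-hand side of (4.5) is continuous on $[0,T)$, and we take it as the representative of $\varphi$.

Extend $v$ and $u^0$ by zero outside $[0,T]$, and put
$$\psi(t,x):=\int_0^1G(x,\xi;t)\psi_0(\xi)\,d\xi+\alpha\int_0^tG(x,1;t-s)v(T-s)\,ds.$$
This function is continuous for $t>0$, and $\psi(t,1)=\varphi(T-t)$ for $0<t\le T$. Its flux $\alpha[v(T-t)-\psi(t,1)]$ is bounded in modulus by $2\alpha|\psi(t,1)|$.

b) *We have $\psi(t^*,\cdot)\not\equiv0$ for $0<t^*\le T$.* Put
$$f_n(t):=N_n^{-1}\cos c_n\int_0^1\psi(t,x)\cos(c_nx)\,dx.$$
Then $\psi(\cdot,1)=\sum f_n$ in $L_1(0,T)$, the numbers $f_n(0)$ are bounded, and
$$f_n'=-c_n^2f_n+\rho_nv(T-t),\qquad0<\rho_n\le2\alpha.$$

Suppose that $f_n(t^*)=0$ for all $n$. Let $\mu_j:=(j-\frac14)\pi$ and $\|f\|_j:=\int_0^{t^*}e^{\mu_j^2t}|f|\,dt$. Solve the equation for $f_n$ forward from $0$ if $c_n>\mu_j$, and backward from $t^*$ if $c_n<\mu_j$. In both cases,
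$$\|f_n\|_j\le\frac{|f_n(0)|+2\alpha\|\psi(\cdot,1)\|_j}{|c_n^2-\mu_j^2|}.$$
Since $|c_n-\mu_j|\ge\frac\pi8(1+|n-j|)$, we have
$$\theta_j:=\sum_n|c_n^2-\mu_j^2|^{-1}\le\mu_j^{-1/2}\sum_n|c_n-\mu_j|^{-3/2}\to0\qquad(j\to\infty).$$
Summation over $n$ gives $\|\psi(\cdot,1)\|_j\le C\theta_j$ for large $j$. Hence $\psi(t,1)=0$ and $v(T-t)=0$ a.e. on $(0,t^*)$, and so $f_n(0)=0$ for all $n$. As $\cos c_n\ne0$ and the functions $\cos(c_nx)$ are complete, this contradicts $\psi_0\ne0$.

c) *Uniqueness.* By Lemma 4.2, $\varphi$ has finitely many zeros in every $[0,T-\varepsilon]$. Corollary 1 gives, almost everywhere,

$$u^0(t)=\begin{cases}\min(1,\,w^0(t,1)+c)&\text{if }\varphi(t)>0,\\ \max(0,\,w^0(t,1)-c)&\text{if }\varphi(t)<0.\end{cases}\tag{4.6}$$

The same $\varphi$ serves for all optimal controls. Two of them therefore satisfy $|u-u^0|\le k*|u-u^0|$, and iteration shows that they coincide.

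d) *The arcs.* The sign changes of $\varphi$ divide $[0,T)$ into a locally finite family of intervals. Let $(\sigma,\tau)$ be one of them. Put
$$d:=\begin{cases}w^0-(1-c)-\alpha c(x-1)&\text{if }\varphi\ge0\text{ on }(\sigma,\tau),\\ w^0-c+\alpha c(x-1)&\text{if }\varphi\le0\text{ on }(\sigma,\tau).\end{cases}$$
By (4.6), the flux of $d$ on $(\sigma,\tau)$ is $-\alpha\max(d(t,1),0)$ in the first case and $\alpha\max(-d(t,1),0)$ in the second. Also $|d_x(t,0)|=\alpha c\ne0$. By Lemma 4.2, the zeros of $d(\cdot,1)$ in $(\sigma,\tau]$ can accumulate only at $\sigma$.

We exclude this as well. If $\sigma=0$ and $\varphi\le0$, then $d(0,1)=-c\ne0$. In all other cases, (4.6) shows that the flux $g=\alpha[u^0-w^0(\cdot,1)]$ has one-sided limits at $\sigma$ with a jump $\gamma\ne0$. Here $w^0=0$ for $t<0$.

Near $\sigma$, the trace $w^0(\cdot,1)$ differs from $(Sg)(\cdot,1)$ by a smooth function, where $S$ starts at some $s_0<\sigma$. Write
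$$g=g(\sigma-)+\gamma\chi_{\{t>\sigma\}}+g_1,\qquad g_1(t)\to0\quad(t\to\sigma).$$
The constant term and the part of $g_1$ on $t<\sigma-\varepsilon$ contribute smooth functions near $\sigma$. For $0<t-\sigma<\varepsilon$, the rest of $g_1$ contributes an increment of at most $C\sqrt{t-\sigma}\,\sup_{|s-\sigma|<\varepsilon}|g_1(s)|$. Therefore
$$w^0(t,1)-w^0(\sigma,1)=\Big(\frac{2\gamma}{\sqrt\pi}+o(1)\Big)\sqrt{t-\sigma}\qquad(t\downarrow\sigma).$$
So $d(\cdot,1)$ has no zero immediately to the right of $\sigma$, and it has finitely many zeros in $(\sigma,\tau]$. Between them, (4.6) reduces to one of the four equations.

Finally, suppose that $\psi_0$ is continuous at $1$ with $\psi_0(1)\ne0$. Then $a$ is bounded, and $a(t)\to\psi_0(1)$ as $t\uparrow T$. By (4.5), $\varphi$ is bounded and has the same limit. It therefore has finitely many zeros in $[0,T)$, and the number of arcs is finite. ∎
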